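# Critical values of the nonparametric likelihood ratio test for Gaussian mixtures at small significance levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the critical value of the nonparametric likelihood ratio test (NPLRT) for Gaussian location mixtures depends on the level $\alpha=e^{-t}$. For unrestricted mixing distributions and $\sqrt{\log n}\ll t\ll n^3$, we prove that it equals
$$t+(1+o(1))\Big\{\frac{2}{3\pi}\sqrt{\log n}\,\log^{3/2}\frac{t}{\sqrt{\log n}}+\kappa t^{1/3}\Big\},$$
where $\kappa$ is a universal constant. The cube-root term is produced by outliers. It disappears when the mixing distribution is supported by $[-\sqrt{a\log n},\sqrt{a\log n}]$ with $a\le2$. In that case the excess of the critical value over $t$ passes through every order between $\sqrt{\log n}$ and $(\log n)^2$ as the level decreases. At a fixed level, the results give the exact rate of divergence $\sqrt{\log n}$. An implication for power is discussed.

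*Keywords:* critical value; Gaussian mixtures; large deviations; likelihood ratio test; metric entropy; Shtarkov integral

## 1. Introduction

Let $\varphi$ be the standard normal density. For a finite measure $G$, write $f_G(x)=\int\varphi(x-u)\,dG(u)$. Given independent observations $X_1,\dots,X_n$ with a common density $f$, the NPLRT rejects $H_0:f=\varphi$ for large values of
$$\Lambda_n(M)=\sup_G\ell_n(f_G,\varphi),\qquad \ell_n(f,\varphi)=\sum_{i=1}^n\log\frac{f(X_i)}{\varphi(X_i)},\tag{1.1}$$
where $G$ ranges over the distributions on $[-M,M]$. We take $M_n=\sqrt{a\log n}$ and $\Lambda_n=\Lambda_n(M_n)$. Here either $a\in(0,2]$ is fixed, or $a=\infty$, which is the unrestricted test. The critical value at level $\alpha$ is
$$q(n,\alpha)=\inf\{q:\mathbb P(\Lambda_n>q)\le\alpha\},$$
with $\mathbb P$ computed under the null.

Earlier work concerns the typical size of the statistic. It converges in distribution for fixed $M$ (Azaïs, Gassiat and Mercadier [1]; see Zhang and Volgushev [20] for other null mixtures), and it diverges when $M\to\infty$ (Hartigan [7]). Jiang and Zhang [9] bounded the unrestricted statistic by $O_{\mathbb P}((\log n)^2)$. Jiang and Zhang [10] obtained $O_{\mathbb P}(\log n)$ for $a<1/\log9$. They also proved, as their Theorem 4, that for each $a>0$ there is $c_0>0$ with
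$$\mathbb P\big\{\Lambda_n\big(\sqrt{a\log n}\big)\le c_0\sqrt{\log n}\big\}\to0,\tag{1.2}$$
and they left the exact rate open. Ghosh, Guntuboyina, Mukherjee and Tran [5] gave moment bounds for the unrestricted statistic.

How large must $\Lambda_n$ be in order to be significant at a *small* level? The question arises when the test is one of many, or when its p-value is reported. Against a single alternative, $t=\log(1/\alpha)$ is a valid critical value by the Markov inequality. Thus $q(n,\alpha)-t$ measures the price of maximizing over the mixing distribution. For a statistic distributed as $\chi_D^2/2$, this price is $(D/2-1)\log t+O(1)$. Its multinomial version has been studied from Hoeffding [8] to Mardia et al. [14]. We know of no corresponding evaluation for nonparametric mixtures.

Put $L=\sqrt{\log n}$, $\gamma=\min(1,\sqrt{2a})$ and
$$\Delta_n(t)=\frac{2\gamma}{3\pi}\,L\log^{3/2}(e+t/L).\tag{1.3}$$
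In the next two theorems, $\alpha=e^{-t}\le1/2$ may depend on $n$ in any manner.

**Theorem 1.** *Let $0<a\le2$. If $t\le n/3$, then $q(n,\alpha)-t\asymp\Delta_n(t)$. If $t/L\to\infty$ and $\log t=o(\log n)$, then*
$$q(n,\alpha)=t+(1+o(1))\Delta_n(t).\tag{1.4}$$

**Theorem 2.** *Let $a=\infty$ and $t=o(n^3)$. Then $q(n,\alpha)-t\asymp\Delta_n(t)+t^{1/3}$. If $t/L\to\infty$, then*
$$q(n,\alpha)=t+(1+o(1))\{\Delta_n(t)+\kappa t^{1/3}\},\tag{1.5}$$
*where $\kappa\in(0,\infty)$ is the universal constant in (2.5).*

Several ideas in the proofs are borrowed. The quantity $\mathbb Ee^{\Lambda_n}$ is the integral of Shtarkov [17], which is related to volume by Rissanen [15] and to covering numbers by Cesa-Bianchi and Lugosi [3]. It is infinite for $a=\infty$, and we work with truncated versions. Chen and Wu [4] found the order of the local Hellinger entropy of mixtures with a fixed compact support. We need the exact constant around $\varphi$ with a growing support. Han, Martínez León and Qian [6] localized the likelihood to intervals to obtain risk bounds, and met boundary effects like those in Section 3. The definition of $\kappa$ follows the construction of the pressure in statistical mechanics (Ruelle [16]). The bound (1.2) is used only when $t=O(L)$.

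We write $x_0=\sqrt{2\log n}$, $\lambda_0=n\varphi$, and $\Phi$ for the standard normal distribution function. The total mass of a measure $\nu$ is $|\nu|$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio is eventually between two such constants. We set
$$R_n(q)=\Delta_n(q)+\kappa q^{1/3}I\{a=\infty\}.$$
A sequence $q=q_n$ is *admissible* if $q/L\to\infty$ and either $a\le2$ and $\log q=o(\log n)$, or $a=\infty$ and $q=o(n^3)$. We pass to subsequences freely when separating cases.

Section 2 rewrites the problem in terms of Poisson likelihoods. Sections 3 and 4 bound the null tail from above and below, and Theorems 1 and 2 are deduced at the end of Section 4. Section 5 contains a discussion. The lemmas are proved in Section 6.

## 2. The Poisson representation

Let $\xi$ be a finite subset of $\mathbb R$, with $|\xi|$ points. Let $d\xi$ be the measure equal to $dx_1\cdots dx_k/k!$ on $k$-point sets, with unit mass at the empty set. It factorizes over disjoint parts of the line. The Poisson process on a set $I$ with intensity $\lambda$ has density
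$$p^I_\lambda(\xi)=\exp\Big(-\int_I\lambda\Big)\prod_{x\in\xi\cap I}\lambda(x).$$
We omit $I$ when $I=\mathbb R$. Let $\varpi_k=e^{-k}k^k/k!$, which decreases in $k$ and has order $(1+k)^{-1/2}$. Under the null, $\xi=\{X_1,\dots,X_n\}$ has density $p_{\lambda_0}/\varpi_n$ on $\{|\xi|=n\}$, and $e^{\ell_n(f,\varphi)}=p_{nf}/p_{\lambda_0}$.

We say that a family $\mathcal A$ of intensities has *cost* at most $\Theta$ on $I$ if there is a measure $\Pi$ on intensities, with mass at most $e^\Theta$, such that
$$p^I_\lambda\le\int p^I_{\lambda'}\,d\Pi(\lambda')\qquad\text{for all }\lambda\in\mathcal A.$$
Costs add over disjoint sets. Taking a union of $N$ families adds at most $\log N$ to their largest cost. Brackets give costs, because
$$\lambda\le\bar\lambda\ \text{ on }I\quad\Longrightarrow\quad p_\lambda^I\le\exp\Big\{\int_I(\bar\lambda-\lambda)\Big\}\,p^I_{\bar\lambda}.\tag{2.1}$$

Suppose that $\mathcal A$ has cost at most $\Theta$ on $I$. Let $F\ge0$ be a function of finite subsets of $I^c$ that vanishes on sets with more than $k$ points. Then
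$$\frac1{\varpi_n}\int_{|\xi|=n}\sup_{\lambda\in\mathcal A}p^I_\lambda(\xi)\,F(\xi\setminus I)\,d\xi\le C\sqrt{1+k}\;e^\Theta\int F(\zeta)\,d\zeta.\tag{2.2}$$

**Proof of (2.2).** Fix $\xi\setminus I$, with $j\le k$ points. The integral of any $p^I_{\lambda'}$ over the $(n-j)$-point subsets of $I$ is a Poisson probability, so it is at most $\varpi_{n-j}$. Since $1+n\le(1+n-j)(1+j)$, we have $\varpi_{n-j}/\varpi_n\le C\sqrt{1+j}$. □

The following entropy bound is classical (Kolmogorov and Tikhomirov [11]). For an interval $J$, let $D(J)$ be the closed complex disc of radius $|J|$ about its midpoint.

**Lemma 1.** *Consider a class of entire functions, real on $\mathbb R$ and bounded by $H$ on $D(J)$. For $0<\eta\le H/2$, it can be divided into at most $\exp\{C\log^2(H/\eta)\}$ parts so that the difference $\chi$ of any two members of a part satisfies $|J|^i|\chi^{(i)}|\le\eta$ on $J$ for $i=0,1,2$. If the functions are nonnegative, the class has cost at most $C\log^2(H/\eta)+2\eta|J|$ on $J$.*

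It applies to mixtures through the inequality
$$|f_\nu(x+iy)|\le e^{y^2/2}f_\nu(x).\tag{2.3}$$

Now let $W(\xi)=\sup_\nu p_{f_\nu}(\xi)$, the supremum over all finite measures. By scaling and the existence of the nonparametric maximum likelihood estimator (Lindsay [12]), it is attained with $|\nu|=|\xi|$. In particular, $e^{\Lambda_n(\infty)}=W/p_{\lambda_0}$. The function $W$ is translation invariant. Adding two maximizers shows that, for disjoint $\xi$ and $\zeta$,
$$W(\xi\cup\zeta)\ge W(\xi)W(\zeta).\tag{2.4}$$
For $\beta>0$, put
$$Z_w(\beta)=\int_{\xi\subset[0,w)}e^{-\beta|\xi|}W(\xi)\,d\xi.$$
By (2.4), $\log Z_w(\beta)$ is nonnegative and superadditive in $w$. We may therefore define
$$\psi(\beta)=\lim_{w\to\infty}\frac{\log Z_w(\beta)}w=\sup_{w>0}\frac{\log Z_w(\beta)}w,\qquad \Psi=\int_{\mathbb R}\psi(y^2/2)\,dy,\qquad \kappa=3(\Psi/2)^{2/3}.\tag{2.5}$$

**Lemma 2.** *For all $\beta>0$, $\varphi(0)e^{-1-\beta}\le\psi(\beta)\le C\log^2(e+1/\beta)$. For $\beta>\log2$, $\psi(\beta)\le-\log(1-2e^{-\beta})$. Consequently, $1/e\le\Psi<\infty$.*

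The constant $\kappa$ governs the total weight of the configurations of outliers. Let
$$\mathcal Z(U,r)=\Big\{\zeta:\ \sum_{z\in\zeta}z^2/2\le U,\ \ |z|\ge r\text{ for all }z\in\zeta\Big\}.$$
Its members have at most $2U/r^2$ points.

**Lemma 3.** (i) *As $U\to\infty$, $\log\int_{\mathcal Z(U,U^{0.3})}W\,d\zeta\le(\kappa+o(1))U^{1/3}$.*

(ii) *For each $\epsilon>0$ there is $c_\epsilon>0$ such that $\log\int_{\mathcal Z(U,c_\epsilon U^{1/3})}W\,d\zeta\ge(\kappa-\epsilon)U^{1/3}$ for large $U$.*

## 3. Upper bound for the null tail

**Theorem 3.** *For admissible $q$,*
$$\log\mathbb P(\Lambda_n>q)\le-q+(1+o(1))R_n(q).\tag{3.1}$$
*If $a\le2$, then also $\log\mathbb P(\Lambda_n>q)\le-q+C(\log n)^2$ for all $q$.*

The main ingredient is the cost of the Hellinger ball
$$\mathcal B=\Big\{\lambda=nf_G:\ G\text{ is a distribution on }[-M_n,M_n],\ \int\big(\sqrt\lambda-\sqrt{\lambda_0}\big)^2\le4q\Big\}.$$

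**Lemma 4.** *Let $q/L\to\infty$ and $\log q=o(\log n)$. Put $K=q^{30}$ and $m=4\sqrt{\log K}$.*

(i) *Every $\lambda=f_\nu\in\mathcal B$ satisfies*
$$\sup_{|x|\ge x_0}\lambda(x)\le CK,\qquad\nu\{|u|\ge x_0\}\le CK.\tag{3.2}$$

(ii) *For $b\ge x_0+m$, both $\mathcal B$ and $\{\sqrt{\lambda\lambda_0}:\lambda\in\mathcal B\}$ have cost at most*
$$(1+o(1))\Delta_n(q)+Cm^4(b-x_0-m)$$
*on $[-b,b]$, where the $o(1)$ does not depend on $b$.*

**Proof of Theorem 3.** We begin with the last assertion. Let $a\le2$, so that $M_n\le x_0$. By (2.3) and Lemma 1 with $H=n^{37}$ and $\eta=1$, the intensities $nf_G$ have cost $O((\log n)^2)$ on $[-3x_0,3x_0]$. Elsewhere they are bounded by $n\varphi(|x|-x_0)$, whose integral there is $o(1)$. Hence (2.1) and (2.2) give $\log\mathbb Ee^{\Lambda_n}\le C(\log n)^2$, and the Markov inequality applies.

We turn to (3.1). Let $V=\sum_i(|X_i|-x_0)_+^2/2$. Since $n\varphi(x_0+y)=\varphi(0)e^{-x_0y-y^2/2}$, we have $\mathbb Ee^V\le\exp\{2\varphi(0)/x_0\}\le e$. Thus $\mathbb P(V>q)\le e^{1-q}$, and we may restrict attention to $\{V\le q\}$. On this event the sample lies in $I_0=[-x_0-\sqrt{2q},\,x_0+\sqrt{2q}]$.

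*Localization.* Suppose that $\log q=o(\log n)$. If an intensity $nf_G$ of the model outside $\mathcal B$ has likelihood at least $p_{\lambda_0}$, then by concavity of the log-likelihood so does every intensity on the segment joining it to $\lambda_0$. One of these satisfies $\int(\sqrt\lambda-\sqrt{\lambda_0})^2=4q$, and then
$$p_{\lambda_0}\le\sqrt{p_\lambda p_{\lambda_0}}=e^{-2q}p_{\sqrt{\lambda\lambda_0}}\le e^{-2q}p^{I_0}_{\sqrt{\lambda\lambda_0}}.$$
The cost in Lemma 4(ii) on $I_0$ is $o(q)$. By (2.2), this event has probability at most $e^{-2q+o(q)}$. It remains to bound the probability of
$$E=\{V\le q\ \text{ and }\ p_{\lambda_0}\le e^{-q}p_\lambda\text{ for some }\lambda\in\mathcal B\}.$$

*Restricted support.* If $a\le2$, then (3.2) gives $\lambda(x)\le CKe^{-(|x|-x_0)^2/2}$ for $|x|\ge x_0$. This envelope has integral $o(1)$ over $\{|x|>x_0+m\}$. Hence $\mathcal B$ has cost at most $(1+o(1))\Delta_n(q)$ on $\mathbb R$, and (2.2) proves (3.1).

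*Unrestricted support.* Let $a=\infty$. We treat the case $\log q\asymp\log n$ simultaneously. In that case we set $K=n$ and $m=4\sqrt{\log K}$, and let $\mathcal B$ consist of all $nf_G$. Then no localization is needed and (3.2) is trivial. Lemma 1 on unit intervals gives cost $O(b(\log n)^2)$ on $[-b,b]$.

Let $N=\lceil q^{1/6}\rceil$ and consider the cut points
$$b=x_0+q^{0.3}+2mj,\qquad 1\le j\le N.$$
In both cases, $\mathcal B$ has cost at most $(1+o(1))\Delta_n(q)+o(q^{1/3})$ on each $[-b,b]$.

Fix $\lambda=f_\nu\in\mathcal B$, and let $\tau(s)=1+\nu\{|u|\ge s\}$. The product of the $N$ ratios $\tau(b-m)/\tau(b+m)$ is at most $CK$. Some cut point therefore satisfies
$$\tau(b-m)\le e^\eta\tau(b+m),\qquad\eta=N^{-1}\log(CK).$$
Let $\xi_+$ and $\xi_-$ be the observations above $b$ and below $-b$. On $\{V\le q\}$ they number $k\le2q^{0.4}$ in total.

At a point $x>b$, the part of $\nu$ on $(-\infty,b-m)$ contributes at most $e^{-m^2/2}\lambda(b-m)\le CK^{-7}$ to $\lambda(x)$. Let $\nu_+$ be the restriction of $\nu$ to $[b-m,\infty)$ together with an atom of mass $CK^{-7}$ at each point of $\xi_+$. Then $f_{\nu_+}\ge\lambda$ on $\xi_+$. Define $\nu_-$ in the same way. Since $kK^{-7}\to0$ and $K\Phi(-m)\to0$,
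$$e^{-\eta}(|\nu_+|+|\nu_-|)\le e^{-\eta}\tau(b-m)\le\tau(b+m)\le2+\int_{|x|>b}\lambda.$$
Using $e^{-\eta}\nu_\pm$ in the definition of $W$, we obtain
$$p_\lambda^{\{|x|>b\}}(\xi)\le e^{\eta k+2}W(\xi_+)W(\xi_-)\le e^{\eta k+2}W(\zeta),\qquad\zeta=(\xi_+-x_0)\cup(\xi_-+x_0).$$
Here $\eta k=o(q^{1/3})$ and $\zeta\in\mathcal Z(q,q^{0.3})$. Consequently, on $E$, one of the $N$ cut points satisfies
$$p_{\lambda_0}(\xi)\le e^{-q+o(q^{1/3})}\sup_{\lambda\in\mathcal B}p^{[-b,b]}_\lambda(\xi)\;W(\zeta)\,I\{\zeta\in\mathcal Z(q,q^{0.3})\}.$$
The map from $\xi\setminus[-b,b]$ to $\zeta$ is injective and preserves measure. Applying (2.2) and Lemma 3(i), and summing over the cut points, proves (3.1). □

## 4. Lower bound for the null tail

**Theorem 4.** *For admissible $q$,*
$$\log\mathbb P(\Lambda_n>q)\ge-q+(1-o(1))R_n(q).\tag{4.1}$$
*If $a\le2$ and $n^\delta\le q\le n/2-1$ for a fixed $\delta>0$, then $\log\mathbb P(\Lambda_n>q)\ge-q+c(\log n)^2$ for large $n$.*

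We need two lemmas. The first converts a truncated exponential moment into a tail probability. It uses the independence of the sample mean and the residuals in place of a local limit theorem.

**Lemma 5.** *If $1\le q\le n/2-1$, or if $a=\infty$ and $q\ge1$, then*
$$\mathbb P(\Lambda_n>q)\ge cq^{-1}e^{-q}\,\mathbb E\exp\{\Lambda_n(M_n-2)\wedge q\}.$$

**Lemma 6.** *Let*
$$S_n(T)=\mathbb E\Big[\exp\{\Lambda_n(M_n-2)\wedge T\};\ \max_{i\le n}|X_i|\le\sqrt{2\log n}\Big].$$
*If $T/L\to\infty$ and $\log T=o(\log n)$, then $\log S_n(T)\ge(1-o(1))\Delta_n(T)$.*

**Proof of Theorem 4.** Note that $\log q=o(\Delta_n(q))$. For $a\le2$, (4.1) follows from the two lemmas with $T=q$.

For every sufficiently small fixed $\delta'>0$, we have $\log S_n(n^{\delta'})\ge\Delta_n(n^{\delta'})/2$ for large $n$. Otherwise a diagonal sequence would contradict Lemma 6. Since $S_n$ is nondecreasing, this and Lemma 5 prove the last assertion.

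Now let $a=\infty$. Fix a small $\epsilon>0$ and put $U=(1-2\epsilon)q$. If $\log q=o(\log n)$, take $T=\epsilon q$. If $\log q\asymp\log n$, then $\Delta_n(q)=o(R_n(q))$ and we take $T=0$. If $q^{1/3}/L\to\infty$, take $\mathcal Z=\mathcal Z(U,c_\epsilon U^{1/3})$. If $q^{1/3}=O(L)$, then $q^{1/3}=o(R_n(q))$ and we take $\mathcal Z=\{\emptyset\}$. For large $n$, every $\zeta\in\mathcal Z$ avoids $[-x_0,x_0]$ and has $k\le\min(\epsilon q,n/2)$ points.

Let $\xi\subset[-x_0,x_0]$ have $N=n-k$ points, and let $\Lambda_N$ be its unrestricted statistic. By (2.4),
$$e^{\Lambda_n(\xi\cup\zeta)}\ge\frac{p_{N\varphi}(\xi)\,e^{\Lambda_N\wedge T}\,W(\zeta)}{p_{\lambda_0}(\xi\cup\zeta)}.\tag{4.2}$$
We have $p_{N\varphi}(\xi)\le e^kp_{\lambda_0}(\xi)$ and
$$W(\zeta)\le\{n\varphi(0)\}^k\le e^U\prod_{z\in\zeta}\lambda_0(z).$$
So the right-hand side of (4.2) is at most $e^{k+T+U}\le e^q$, and it is also a lower bound for $e^{\Lambda_n\wedge q}$. Integrating against $p_{\lambda_0}/\varpi_n$ and using $\varpi_N\ge\varpi_n$ gives
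$$\mathbb Ee^{\Lambda_n\wedge q}\ge\min_{n/2\le N\le n}S_N(T)\int_{\mathcal Z}W\,d\zeta.$$
Apply Lemmas 3(ii), 5 and 6, noting that $S_N(0)\to1$, and let $\epsilon\downarrow0$. □

**Proof of Theorems 1 and 2.** If $t/L\to\infty$, then $R_n(t)=o(t)$, and $R_n(q)\sim R_n(t)$ whenever $q\sim t$. Theorems 3 and 4 at $q=t+(1\pm\epsilon)R_n(t)$ give (1.4) and (1.5). If $a\le2$ and $\log t\asymp\log n$, their last assertions give $q(n,\alpha)-t\asymp(\log n)^2\asymp\Delta_n(t)$.

It remains to prove $q(n,\alpha)-t\asymp L$ when $t=O(L)$. By monotonicity in the level, $q(n,\alpha)\le(1+o(1))t'$ for every admissible $t'$. Since $t'/L$ may diverge arbitrarily slowly, $q(n,\alpha)=O(L)$.

For the lower bound, (1.2) provides $c_0$ such that $\mathbb P\{\Lambda_n(M_n-2)>c_0L\}\to1$. Hence $q(n,\alpha)\ge c_0L$, which suffices if $t\le c_0L/2$. If $t>c_0L/2$, apply Lemma 5 with $q=t+c_0L/4$. The expectation there is at least $e^{c_0L/2}/2$, so that
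$$\mathbb P(\Lambda_n>q)\ge\exp\{-t+c_0L/4-O(\log L)\}>\alpha.\qquad\square$$

**Remark 1.** The proof of (1.2) in [10] uses support points with unit spacing, and its authors observe that a finer grid does not help their argument. At small levels a finer grid is what gives the sharp answer. Lemma 6 uses the spacing $\pi/\sqrt{2\log(T/L)}$.

## 5. Discussion

### 5.1. Implications of the expansion

At a fixed level, Theorem 2 gives $\Lambda_n(\infty)=O_{\mathbb P}(\sqrt{\log n})$. Together with (1.2), this shows that $\sqrt{\log n}$ is the exact rate of divergence whenever the support range is at least of order $\sqrt{\log n}$. It answers the question in Remark 2 of [10].

At a Bonferroni-type level $\alpha=n^{-r}$, both theorems give
$$q(n,\alpha)=r\log n+\Big(\frac{\gamma}{3\sqrt2\,\pi}+o(1)\Big)\sqrt{\log n}\,(\log\log n)^{3/2}.$$
The second term is proportional to $M_n$ up to $M_n=\sqrt{(\log n)/2}$ and is constant afterwards. The same threshold occurs for two-component mixtures (Bickel and Chernoff [2]; Liu and Shao [13]). For the unrestricted test, the two terms in (1.5) are comparable when $t\asymp(\log n)^{3/2}(\log\log n)^{9/2}$.

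At an exponentially small level $\alpha=e^{-rn}$, the unrestricted test has
$$q(n,\alpha)=rn+(\kappa r^{1/3}+o(1))n^{1/3}.$$
Since $n^{1/3}=o(\sqrt n)$, it attains the second-order Neyman–Pearson bound of Strassen [18] without knowledge of the alternative.

**Theorem 5.** *Let $a=\infty$, and let $f=f_G\ne\varphi$, where the distribution $G$ has a finite fourth moment. Let $\mu_f$ and $\sigma_f^2$ be the mean and variance of $\log(f/\varphi)(X_1)$ under $f$. At the level $\alpha=\exp(-n\mu_f-z\sigma_f\sqrt n)$, the power of the NPLRT against $f$ tends to $1-\Phi(z)$. No sequence of level $\alpha$ tests has a larger limiting power.*

**Proof of Theorem 5.** The function $\log(f/\varphi)$ is convex, nonconstant and at most $x^2/2$, so $0<\sigma_f<\infty$. By Theorem 2, the power of the NPLRT is at least $\mathbb P_f\{\ell_n(f,\varphi)>t+Cn^{1/3}\}$. By a change of measure, the power of any level $\alpha$ test is at most $\mathbb P_f\{\ell_n(f,\varphi)>t-\log n\}+1/n$. Both bounds tend to $1-\Phi(z)$ by the central limit theorem. □

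### 5.2. The range of the results

The condition $t=o(n^3)$ cannot be relaxed by more than a logarithmic factor. Indeed, $\Lambda_n\le\sum_iX_i^2/2$, so $q(n,\alpha)-t\le Cn\log t$. This is $o(t^{1/3})$ when $t\gg(n\log n)^3$.

We obtain only the order of the excess when $t=O(L)$, and when $a\le2$ and $\log t\asymp\log n$. We have no closed form for $\kappa$; Lemma 2 gives $\kappa\ge3(2e)^{-2/3}$. The error terms in the proofs decay slowly, so the expansions are not meant to replace simulation at conventional levels.

## 6. Proofs

**Proof of Lemma 1.** Expand each function in powers of $(z-z_J)/|J|$, where $z_J$ is the midpoint of $J$. The coefficients are real and bounded by $H$, and the variable has modulus at most $1/2$ on $J$. Classify the functions by rounding the first $C\log(H/\eta)$ coefficients to multiples of $c\eta$. This gives the parts. If $\lambda_*$ is a fixed member of a part, every member satisfies $\lambda\le\lambda_*+\eta\le\lambda+2\eta$ on $J$. The cost bound follows from (2.1). □

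**Proof of Lemma 2.** Since $W(\{x\})=\varphi(0)/e$, (2.4) gives $W(\xi)\ge\{\varphi(0)/e\}^{|\xi|}$ and hence the lower bound.

For the upper bounds, let $w$ be an integer and divide $[0,w)$ into unit cells $J_j$. Let $\lambda=f_\nu$ attain $W(\xi)$, so that $|\nu|=|\xi|$. Put $b_j=1+\lfloor\sup_{D(J_j)}|\lambda|\rfloor$. By (2.3), $\sum_j(b_j-1)\le C_1|\xi|$. By Lemma 1, the intensities with $b_j=b$ have cost at most $C\log^2(2b)$ on $J_j$. As $W(\xi)\le\prod_jp_\lambda^{J_j}(\xi)$,
$$Z_w(\beta)^{1/w}\le\sum_{b\ge1}\exp\{C\log^2(2b)-\beta(b-1)/C_1\}\le\exp\{C\log^2(e+1/\beta)\}.$$

Next put $s_j=\sup_{J_j}\lambda$ and $k_j=|\xi\cap J_j|$. We have $\sum_js_j\le(1+\int|\varphi'|)|\nu|\le2|\xi|$. Therefore
$$W(\xi)\le\prod_je^{-s_j/2}s_j^{k_j}\le\prod_j2^{k_j}k_j!,$$
and $Z_w(\beta)\le(1-2e^{-\beta})^{-w}$. □

**Proof of Lemma 3.** (i) Let $m=\log U$, $N=\lceil U^{1/6}\rceil$ and $w=2mN$. Take $\zeta\in\mathcal Z(U,U^{0.3})$, with $k\le2U^{0.4}$ points and maximizer $\nu$. The $N$ sets $2mj+w\mathbb Z+[-m,m)$, $1\le j\le N$, partition the line. Choose $j$ so that the corresponding set has $\nu$-mass at most $k/N$.

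For each cell $I$ of the grid $2mj+w\mathbb Z$, restrict $\nu$ to the $m$-enlargement of $I$, and add an atom of mass $ke^{-m^2/2}$ at each point of $\zeta\cap I$. The resulting mixture dominates $f_\nu$ on $\zeta\cap I$. These measures have total mass at most $k+k/N+1$. Hence
$$W(\zeta)\le e^{1+k/N}\prod_IW(\zeta\cap I).$$

For $s>0$, put $\beta_I=\inf_{z\in I}z^2/(2s^2)$. Then $\sum_I\beta_I|\zeta\cap I|\le U/s^2$. Only cells meeting $\{|z|\ge U^{0.3}\}$ can be occupied. For such a cell, let $I'$ be its neighbor on the side of the origin. As $w=o(U^{0.3})$, these neighbors are distinct and do not contain the origin. Since $\psi$ is nonincreasing,
$$\log Z_w(\beta_I)\le w\psi(\beta_I)\le\int_{I'}\psi\{z^2/(2s^2)\}\,dz.$$
Integrating over $\zeta$ and summing over the $N$ grids, we get
$$\int_{\mathcal Z(U,U^{0.3})}W\,d\zeta\le N\exp\{1+2U^{0.4}/N+U/s^2+s\Psi\}.$$
The choice $s=(2U/\Psi)^{1/3}$ proves (i).

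(ii) The function $\psi_w=w^{-1}\log Z_w$ is smooth and decreasing on $(0,\infty)$. By Lemma 2 and dominated convergence, $\int\psi_w(y^2/2)\,dy\to\Psi$ as $w\to\infty$. Integration by parts gives
$$-\int\frac{y^2}2\psi_w'(y^2/2)\,dy=\frac12\int\psi_w(y^2/2)\,dy,$$
where the boundary terms vanish by Lemma 2. Given $\eta>0$, we can thus fix $w$ and a set $Y=\{y_1\le|y|\le y_2\}$, with $0<y_1<y_2<\infty$, such that
$$\Psi_1=\int_Y\psi_w(y^2/2)\,dy\ge\Psi-\eta,\qquad\Psi_2=-\int_Y\frac{y^2}2\psi'_w(y^2/2)\,dy\in\Big[\frac\Psi2-\eta,\frac\Psi2\Big].$$

Let $s=\{U/(\Psi/2+\eta)\}^{1/3}$. Consider the cells $I$ of the grid $w\mathbb Z$ contained in $sY$, and put $\beta_I=\sup_{z\in I}z^2/(2s^2)$. Draw the sets $\zeta\cap I$ independently, with densities $We^{-\beta_I|\zeta\cap I|}/Z_w(\beta_I)$. Their sizes have means $-w\psi_w'(\beta_I)$ and bounded variances.

Let $H=\sum_I\beta_I|\zeta\cap I|$. By Riemann sums and the Chebyshev inequality, $H/s\to\Psi_2$ in probability, and $s^{-1}\sum_I\log Z_w(\beta_I)\to\Psi_1$. On $\{|H/s-\Psi_2|\le\eta\}$ we have $\sum z^2/2\le s^2H\le U$, so that $\zeta\in\mathcal Z(U,y_1s)$. By (2.4), for large $U$,
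$$\int_{\mathcal Z(U,y_1s)}W\,d\zeta\ge\tfrac12e^{s(\Psi_2-\eta)}\prod_IZ_w(\beta_I)\ge\exp\{s(3\Psi/2-4\eta)\}.$$
The last exponent, divided by $U^{1/3}$, tends to $\kappa$ as $\eta\downarrow0$. □

**Proof of Lemma 4.** We may assume $L\le q$. Note that $m\to\infty$, $m=o(L)$ and $e^{-m^2/4}=q^{-120}$. Let $x_-<x_1<x_+$ be the positive points at which $\lambda_0$ equals $q^{30}$, $q^{20}$ and $q^{10}$. The successive gaps between $x_-,x_1,x_+,x_0$ have order $m^2/L$. We shall use
$$m^4\log(L/m)=o(\Delta_n(q)).\tag{6.1}$$
Indeed, for $q\le L^2$ the left side is $O(\log^3L)$. For $q>L^2$, $\Delta_n(q)\asymp Lm^3$ and $(m/L)\log(L/m)\to0$.

For $\lambda=nf_G\in\mathcal B$, put $d\sigma=e^{-u^2/2}dG$ and define the entire functions
$$h(z)=\frac{\lambda(z)}{\lambda_0(z)}-1=\int e^{uz}\,d\sigma(u)-1,\qquad\rho=\sqrt{\lambda_0}\,h.$$

*Step 1: pointwise bounds.* On subintervals of $[-x_0,x_0]$ of length $O(1/L)$, $\lambda_0$ varies by a bounded factor. Let $\varepsilon(x)=\{qL/\lambda_0(x)\}^{1/2}$, which is $o(1)$ for $|x|\le x_++3/L$.

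As $h$ is convex, $h\ge h(x)$ on one of the intervals $[x-1/L,x]$ and $[x,x+1/L]$. The constraint $\int\lambda_0(\sqrt{1+h}-1)^2\le4q$ then gives $h(x)\le C\varepsilon(x)$ for $|x|\le x_++2/L$. It also provides $y\in[x,x+1/(2L)]$ with $h(y)\ge-C\varepsilon(x)$. Since $h(x)\ge2h(y)-h(2y-x)$, we obtain $|h|\le C\varepsilon$ for $|x|\le x_++1/L$.

Both $h$ and $h''$ are convex. Comparison with first and second differences of step $1/L$ gives $|h'|\le CL\varepsilon$ and $h''\le CL^2\varepsilon$ for $|x|\le x_+$. As $|h''(x+iy)|\le h''(x)$, Taylor's formula yields
$$|\rho(x+iy)|\le Cq^3(1+y^2)e^{y^2/4},\qquad|x|\le x_+.\tag{6.2}$$

With $\nu=nG$, we also have
$$\nu\{|u|\ge x_-\}\le2\int_{|x|\ge x_-}\lambda\le16q+4\int_{|x|\ge x_-}\lambda_0\le CK.$$
For $x\ge x_-$, $\lambda(x)\le\lambda(x_-)+\nu[x_-,\infty)\le CK$, and likewise for $x\le-x_-$. This proves (i). By (2.3),
$$|\lambda(x+iy)|\le CKe^{y^2/2},\qquad|x|\ge x_-.\tag{6.3}$$

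*Step 2: reduction to a periodic convolution.* For $A\subset[-x_1,x_1]$, put
$$\|\chi\|_A^2=\int_A(\chi^2+\chi'^2+\chi''^2).$$
Call an entire function *negligible on $A$* if it is $O(1/q)$ at all complex points within distance 1 of $A$, uniformly over $\mathcal B$. By the Cauchy estimates, its norm $\|\cdot\|_A$ is then $o(1)$.

The substitution $v=2u$ gives
$$\rho_+(z):=\sqrt{\lambda_0(z)}\int_{|u|>1}e^{uz}\,d\sigma(u)=\int e^{-(z-v)^2/4}\,d\mu(v)$$
for a nonnegative measure $\mu$ on $[-2M_n,2M_n]$. Moreover,
$$\frac{\rho-\rho_+}{\sqrt{\lambda_0}}=h(0)+h'(0)z-\int_{|u|>1}(1+uz)\,d\sigma+\int_{|u|\le1}(e^{uz}-1-uz)\,d\sigma.$$
The modulus of the right side is at most $\{|h(0)|+|h'(0)|+h''(0)\}e^{|z|}\le Cq^3n^{-1/2}e^{|z|}$. Hence $\rho-\rho_+$ is negligible on $\{m\le|x|\le x_1\}$.

Let $x_2=x_1\wedge2M_n$, so that $x_2\sim\gamma\sqrt2L$. Define
$$S=\{m\le|v|\le x_2\},\qquad A=\{2m\le|x|\le x_2-m\},\qquad A'=\{x_2+m\le|x|\le x_1\}.$$
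Suppose that $v\notin S$ and that the real point $x$ is within distance 1 of $A$. An endpoint $v_0$ of $S$ lies between them, and
$$(x-v)^2\ge(m-1)^2+(v_0-v)^2.$$
Since $\rho_+(v_0)\le Cq^3$, the contribution of $\mu|_{S^c}$ to $\rho_+$ is negligible on $A$. If $A'$ is nonempty, then $\mu$ is carried by $[-x_2,x_2]$, and the same argument shows that $\rho$ is negligible on $A'$.

Divide $S$ into intervals $S_j$ with lengths in $[1/2,1]$. We have $\rho_+\ge e^{-1/4}\mu(S_j)$ on $S_j$, and $|\rho|\le3|\sqrt\lambda-\sqrt{\lambda_0}|$ on $S$. Therefore
$$\sum_j\mu(S_j)^2\le Cq.\tag{6.4}$$
In particular, $\mu(S)\le Cq$. It follows that $\rho-\tilde\rho$ is negligible on $A$, where
$$\tilde\rho(x)=\sum_{l\in\mathbb Z}\int_Se^{-(x-v-2lx_2)^2/4}\,d\mu(v).$$

*Step 3: covering.* Let $\{\phi_k,k\in\mathbb Z\}$ be the real orthonormal trigonometric basis on $[-x_2,x_2]$, with frequencies $\omega_k=\pi|k|/x_2$. The coefficients of $\tilde\rho$ are
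$$c_k=2\sqrt\pi\,e^{-\omega_k^2}\int_S\phi_k\,d\mu.$$
Fix $\epsilon\in(0,1/2)$. By (6.4) and the Schur test, the periodized convolution of $\mu|_S$ with the $N(0,2\epsilon)$ density has squared $L_2$ norm at most $C_\epsilon q$. The Parseval identity gives $\sum_ke^{2(1-\epsilon)\omega_k^2}c_k^2\le C_\epsilon q$. So the sequence $(1+\omega_k^2)c_k/\sqrt L$ lies in an ellipsoid with semi-axes
$$r_k=C_\epsilon\sqrt{q/L}\;e^{-(1-2\epsilon)\omega_k^2}.$$

The coordinates with $r_k\le1$ have total norm at most 1. A volume comparison in the other coordinates covers the ellipsoid by at most $\prod_{r_k>1}(3r_k)$ balls of radius 2. The logarithm of this number is asymptotic to
$$\frac{x_2}\pi\int_{\mathbb R}\Big\{\frac12\log\frac qL-(1-2\epsilon)\omega^2\Big\}_+d\omega\sim\frac{\Delta_n(q)}{\sqrt{1-2\epsilon}}.$$

Let $I=[-x_1,x_1]$. The set $I\setminus(A\cup A')$ consists of three intervals of length $O(m)$. By repeated halving toward their outer ends, divide them into $O(\log(L/m))$ intervals $J$ with $1/L\le|J|\le4m$ and $D(J)\subset\{|\operatorname{Re}z|\le x_+\}$. On each of them, apply Lemma 1 to $\rho$, with $H=q^{O(1)}$ from (6.2) and $\eta=q^{-3}$. By (6.1), this adds $o(\Delta_n(q))$ to the logarithm of the number of parts.

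Since $\epsilon$ is arbitrary, $\mathcal B$ can be divided into at most $\exp\{(1+o(1))\Delta_n(q)\}$ parts such that differences $\chi$ of the functions $\rho$ within a part satisfy
$$\|\chi\|_I^2\le CL.\tag{6.5}$$
Put $g=\sqrt{\lambda_0}\log(1+h)$. Within complex distance $1/L$ of $I$, (6.2) gives $|h|\le Cq^{-7}$ and $|g-\rho|\le|\rho h|\le Cq^{-4}$. By the Cauchy estimates, (6.5) also holds for differences of the functions $g$.

*Step 4: the cost of one part on $I$.* The two families in (ii) consist of the intensities $\lambda_0\exp(\theta g/\sqrt{\lambda_0})$, with $\theta=1$ and $\theta=1/2$. Fix $\theta$, a part, and one of the corresponding intensities $\lambda_*$. Then $\lambda_*\le2\lambda_0$ on $I$, and the others have the form $\lambda'=\lambda_*\exp(\chi/\sqrt{\lambda_0})$ with $\chi$ as in (6.5).

Divide $I$ into intervals $J$ with lengths in $[1/2,1]$. Let $k_J$ be the least positive integer that bounds $|\chi|$ and $|\chi'|$ on $J$. By (6.5) and the Sobolev inequality, $\sum_Jk_J^2\le CL$. There are $e^{O(L)}$ such vectors $(k_J)$, and we fix one of them.

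For $s\in J=[s_0,s_1)$, put
$$Y_s=\sum_{x\in\xi\cap[s,s_1)}\lambda_0(x)^{-1/2}-\int_s^{s_1}\lambda_*\lambda_0^{-1/2}.$$
Let $\tau$ be the equal mixture of the point mass at $s_0$ and the uniform distribution on $J$. The inequality $e^x\ge1+x$ and integration by parts give
$$\log\frac{p^J_{\lambda'}}{p^J_{\lambda_*}}\le\chi(s_0)Y_{s_0}+\int_J\chi'(s)Y_s\,ds\le\int2k_J|Y_s|\,d\tau(s).$$
By the Jensen inequality,
$$p^J_{\lambda'}\le\int p^J_{\lambda_*}\big(e^{2k_JY_s}+e^{-2k_JY_s}\big)\,d\tau(s).$$
The right side does not depend on $\chi$. With $v=\pm2k_J\lambda_0^{-1/2}I_{[s,s_1)}$, we have $|v|\le1$ and
$$p^J_{\lambda_*}e^{\pm2k_JY_s}=p^J_{\lambda_*e^v}\exp\int_J\lambda_*(e^v-1-v)\le e^{8k_J^2}\,p^J_{\lambda_*e^v}.$$
So the cost on $J$ is at most $8k_J^2+\log2$. Summing over $J$ and allowing for all vectors $(k_J)$, each part has cost $O(L)=o(\Delta_n(q))$ on $I$.

*Step 5: the cost outside $I$.* Divide $\{x_1<|x|\le x_0+m\}$ dyadically into $O(\log(L/m))$ intervals of length $O(m)$ whose discs lie in $\{|\operatorname{Re}z|\ge x_-\}$. Divide the rest of $[-b,b]\setminus I$ into at most $2(b-x_0-m)+2$ intervals of length at most 1.

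On each interval, (6.3) and Lemma 1 give $e^{O(m^4)}$ upper brackets with $\lambda\le\bar\lambda\le\lambda+2q^{-20}$. Since $\lambda_0\le q^{20}$ there, we also have $0\le\sqrt{\bar\lambda\lambda_0}-\sqrt{\lambda\lambda_0}\le\sqrt2$. By (2.1), both families have cost $O(m^4)$ on each interval. Adding the costs and using (6.1) proves (ii). □

**Proof of Lemma 5.** Let $Q=n\bar X^2/2$. Let $\Lambda^\circ\ge0$ be the statistic (1.1) with $M=M_n-1$, computed from the residuals $X_i-\bar X$. It is independent of $Q$, which has density $e^{-s}/\sqrt{\pi s}$. Translating the mixing distribution by $\bar X$ shows that
$$\Lambda_n(M_n-2)\le\Lambda^\circ+Q\le\Lambda_n\tag{6.6}$$
on $\{|\bar X|\le1\}=\{Q\le n/2\}$. If $a=\infty$, (6.6) always holds.

Put $s=(q-\Lambda^\circ)_+$. Then
$$\mathbb P(\Lambda_n>q)\ge\mathbb P(s<Q\le s+1)\ge cq^{-1/2}e^{-q}\,\mathbb Ee^{\Lambda^\circ\wedge q}.$$
The event on which (6.6) fails has probability at most $e^{-q}$, and $\mathbb Ee^{Q\wedge q}\le C\sqrt q$. Hence
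$$\mathbb Ee^{\Lambda_n(M_n-2)\wedge q}\le\mathbb Ee^{\Lambda^\circ\wedge q}\,\mathbb Ee^{Q\wedge q}+1\le C\sqrt q\;\mathbb Ee^{\Lambda^\circ\wedge q}.$$
The two inequalities prove the lemma. □

**Proof of Lemma 6.** Fix $\epsilon\in(0,1)$. Let $A=\sqrt{T/L}$ and $\delta=\pi/(2\sqrt{\log A})$. Take the support points $u_j=j\delta$ with $0<|u_j|\le(1-\epsilon)\gamma x_0/2$. For large $n$ they satisfy $|u_j|\le M_n-2$. Their number is $D\sim(1-\epsilon)\gamma x_0/\delta$.

We use the normalized scores of [2, 10, 13],
$$g_j(x)=e^{u_jx-u_j^2}-e^{-u_j^2/2},$$
and consider
$$f_\theta=\varphi\,(1+n^{-1/2}\theta^{\mathsf T}g),\qquad\theta\in[0,b]^D,\quad b=c_1\delta A,$$
where $c_1$ is a small constant. Since $bD=n^{o(1)}$, $f_\theta$ is a mixture density with atoms at 0 and the $u_j$.

*The information matrix.* Let $\Gamma=(e^{-(j-k)^2\delta^2/2})$ be the Toeplitz matrix of size $D+1$ that includes the index 0. The matrix $\Sigma=\mathbb E\,gg^{\mathsf T}$ has entries $\Gamma_{jk}-\Gamma_{j0}\Gamma_{0k}$, so it is the Schur complement of $\Gamma_{00}=1$. The Vandermonde formula gives
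$$\det\Sigma=\det\Gamma=\prod_{k=1}^D\big(1-e^{-k\delta^2}\big)^{D+1-k}\ge\exp\Big(-\frac{\pi^2D}{6\delta^2}\Big)=A^{-2D/3}.\tag{6.7}$$
Here we used $-\int_0^\infty\log(1-e^{-x})\,dx=\pi^2/6$.

By Poisson summation, the symbol of $\Gamma$ is
$$\frac{\sqrt{2\pi}}\delta\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(2\delta^2)}.$$
It lies between $A^{-2}$ and $C/\delta$, and so do the eigenvalues of $\Gamma$ and $\Sigma$. For small $c_1$ we thus have $\theta^{\mathsf T}\Sigma\theta\le Cb^2D/\delta\le T/2$.

*Truncation.* Let $\bar g=gI_{[-x_0,x_0]}$ and $\bar\Sigma=\mathbb E\,\bar g\bar g^{\mathsf T}$. Completing the square gives
$$n^{-1/2}|\bar g_j|\le n^{-\epsilon^2/2},\qquad\mathbb E[g_j^2;|X_1|>x_0]\le\mathbb P(|X_1+2u_j|>x_0)+\mathbb P(|X_1|>x_0)\le2n^{-\epsilon^2}.$$
Since $A$, $b$ and $D$ are at most $n^{o(1)}$, for large $n$ we have $f_\theta\le2\varphi$ on $[-x_0,x_0]$ and $\bar\Sigma\succeq\Sigma/2$. Also $\theta^{\mathsf T}(\Sigma-\bar\Sigma)\theta\to0$ uniformly over the cube.

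*Three events.* Let $\mathbb P_\theta$ refer to sampling from $f_\theta$, and let $\varepsilon_n=n\mathbb P(|X_1|>x_0)$, which tends to 0. By the Cauchy–Schwarz inequality,
$$\mathbb P_\theta\big(\max_i|X_i|>x_0\big)\le\varepsilon_n+\{\varepsilon_n\,\theta^{\mathsf T}(\Sigma-\bar\Sigma)\theta\}^{1/2}\to0.$$
By the Markov inequality,
$$\mathbb P_\theta\{\ell_n(f_\theta,\varphi)>T\}\le e^{-T}(1+\theta^{\mathsf T}\Sigma\theta/n)^n\le e^{-T/2}.$$
Finally, consider the statistic
$$\hat\theta=\bar\Sigma^{-1}n^{-1/2}\sum_i\{\bar g(X_i)-\mathbb E\bar g\}.$$
Under $\mathbb P_\theta$ it has mean $\theta$ and covariance at most $2\bar\Sigma^{-1}$. With $\mathcal E=\{v:v^{\mathsf T}\bar\Sigma v\le16D\}$, this gives $\mathbb P_\theta(\theta-\hat\theta\notin\mathcal E)\le1/8$. So for large $n$ the event
$$E_\theta=\Big\{\max_i|X_i|\le x_0,\ \ \ell_n(f_\theta,\varphi)\le T,\ \ \theta-\hat\theta\in\mathcal E\Big\}$$
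has $\mathbb P_\theta$-probability at least $1/2$, for every $\theta$ in the cube.

*Comparison of volumes.* For each sample, the set of $\theta$ for which $E_\theta$ occurs has volume at most $\operatorname{vol}(\mathcal E)$. Therefore
$$e^{\Lambda_n(M_n-2)\wedge T}\,I\big\{\max_i|X_i|\le x_0\big\}\ge\frac1{\operatorname{vol}(\mathcal E)}\int_{[0,b]^D}e^{\ell_n(f_\theta,\varphi)}I_{E_\theta}\,d\theta.$$
We have $\operatorname{vol}(\mathcal E)\le C^D(\det\Sigma)^{-1/2}$. Taking null expectations and using (6.7),
$$S_n(T)\ge\frac{b^D}{2\operatorname{vol}(\mathcal E)}\ge\frac12\big(c\,\delta A^{2/3}\big)^D.$$
The logarithm of the right side is asymptotic to $\frac23D\log A\sim(1-\epsilon)\Delta_n(T)$. Letting $\epsilon\downarrow0$ completes the proof. □
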